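# Forecast Combination Under Errors with Evolving Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $g$-AFTER method of Cheng, Wang and Yang combines forecasts whose errors are normal, double-exponential or Student's $t$. Its squared-error bound has an unspecified leading constant, contains two penalties that need not vanish, and requires finite variances. In this paper, the error family and the degrees of freedom may change at every period, subject to a lower bound $\nu>0$ on the latter. We propose a method without these drawbacks and determine, up to constant factors, the smallest possible penalty for every leading constant between one and two. With $J$ forecasters, $n\ge\log J$ periods and leading constant one, it is $x=(\log J)/n$ for $\nu>2$, $x\log(e/x)$ for $\nu=2$, and
$$x^{\frac4\pi\arctan\sqrt{\nu/2}}\qquad\text{for }\nu<2.$$
Versions that do not know $\nu$ lose only logarithmic factors.

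## 1 Introduction

A user with several forecasts of the same variable rarely knows which one to trust. Since Bates and Granger (1969), the usual remedy has been to combine them. The AFTER scheme of Yang (2004) does so with a guarantee relative to the best candidate. Wei and Yang (2012) extended it to double-exponential errors. Cheng, Wang and Yang (2015), hereafter CWY, added Student's $t$ errors and proposed the $g$-AFTER for the case where the error family is uncertain.

Theorem 2 of CWY multiplies the risk of the best forecaster by a constant, and it charges for errors in the estimated scale and degrees of freedom. It also needs more than two degrees of freedom, although the recommended candidate pool includes the Cauchy distribution. Finally, it treats the tail as fixed, whereas an evolving process is one of the motivations for the method. Palumbo (2021) discusses changing tails in financial series.

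In this paper, we propose a debiased AFTER, or D-AFTER, that addresses these points, and we prove a matching lower bound. The technical difficulty is that a leading constant near one requires an almost unbiased signal about the current forecast error. The residual itself may have infinite variance. Clipping it introduces a bias that depends on the unknown, changing tail. We instead apply an oscillating transformation that nearly cancels the bias for all admissible tails at once.

Sharp bounds have been obtained elsewhere under moment conditions. For independent data with finite variance, see Audibert (2009) and Mourtada, Vaškevičius and Zhivotovskiy (2021). The closest sequential results are the following two. The squared-loss theorem of Moulin, Esposito and van der Hoeven (2025) has leading constant one and penalty of order $\log(Jn)/n$, under bounded forecasts and bounded conditional second moments. Shibukawa and Ito (2026) obtain the minimax rate $(\log J/n)^{1-1/p}$ for linear losses with $p\in(1,2]$ moments, which applies to the linearized squared error. Both allow more general distributional shapes than we do. However, the first does not cover $\nu\le2$. The second gives an exponent below $1-1/\nu$ in that range and does not cover $\nu\le1$. Our main contribution concerns $\nu\le2$, where to our knowledge the optimal rates were unknown.

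Several ingredients are borrowed. The weight update combines an influence function of the type in Catoni (2012) with the quadratic corrections of Dai, Rigollet and Zhang (2012) and Wintenberger (2017). Pairing a bias–variance problem with a two-point lower bound follows Donoho and Liu (1991) and Polyanskiy and Wu (2019), the latter also using complex analysis. One minus our exponent is the arcsine exponent that Brown and Grabovsky (2024) found for extrapolating Hardy and completely monotone functions, evaluated at $(2+\nu)/(2-\nu)$. The adaptive versions use lopsided initial weights, as in Sani, Neu and Lazaric (2014), and the principle of Lepski (1990).

Section 2 presents the D-AFTER and the matching bounds. Section 3 treats unknown $\nu$, and section 4 concludes. All proofs are in the appendix.

## 2 D-AFTER

### 2.1 Problem Setting

At time $i\ge1$, there are $J\ge2$ forecasts $\hat y_{i,j}$ of $y_i=m_i+\epsilon_i$. There is also a reference scale $S_i>0$, which may be a constant or a running scale estimate. The quantities $m_i$, $\hat y_{i,j}$ and $S_i$ are predictable with respect to a filtration $(\mathcal F_i)$ to which $(y_i)$ is adapted. Write $E_i=E(\cdot\mid\mathcal F_{i-1})$. The errors will be conditionally symmetric, so $m_i$ is the conditional median, and also the conditional mean when that exists.

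A combination method produces $\hat y_i$ from the past observations and the past and present forecasts and reference scales. The risks of the method and of forecaster $j$ are
$$\mathcal R_n=\frac1n\sum_{i=1}^nE\frac{(m_i-\hat y_i)^2}{S_i^2},\qquad \mathcal R_{n,j}=\frac1n\sum_{i=1}^nE\frac{(m_i-\hat y_{i,j})^2}{S_i^2}.$$
The initial weights $w_j$ are positive and sum to one.

### 2.2 The Existing Risk Bound

Suppose the errors are scaled $t_\nu$ with $\nu>2$, scale $s_i$ and standard deviation $\sigma_i$. With constants merged and initial weights normalized, the squared-error bound in Theorem 2 of CWY reads
$$\frac1n\sum_iE\frac{(m_i-\hat y_i)^2}{\sigma_i^2}\le C\inf_{j,k}\Big\{\frac1n\sum_iE\frac{(m_i-\hat y_{i,j})^2}{\sigma_i^2}+\frac{\log(1/w_{j,k})}n+\frac1n\sum_iE\frac{(\hat s_{i,j,k}-s_i)^2}{s_i^2}+\frac{|\nu-\nu_k|}{\nu}\Big\}.\tag{1}$$
Here the $\nu_k>2$ are candidate degrees of freedom and the $\hat s_{i,j,k}$ are scale estimates. The bound assumes that $|\hat y_{i,j}-m_i|\le\sqrt\tau s_i$ and that every scale estimate lies in $[\xi_2s_i,s_i/\xi_2]$. For normal and double-exponential errors the last term is absent.

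### 2.3 The D-AFTER Method

For $0<\nu\le2$, put
$$a=1+\frac\nu2,\qquad b=1-\frac\nu2,\qquad \phi=\arccos\frac ba,\qquad \gamma=\frac{2\phi}\pi=\frac4\pi\arctan\sqrt{\nu/2}.$$
For $\rho,x\in(0,1]$, define
$$\Pi_\nu(\rho)=\begin{cases}1,&\nu>2,\\ \log(e/\rho),&\nu=2,\\ \rho^{1-1/\gamma},&\nu<2,\end{cases}\qquad \psi_\nu(x)=\begin{cases}x,&\nu>2,\\ x\log(e/x),&\nu=2,\\ x^\gamma,&\nu<2.\end{cases}$$
Direct calculation gives
$$\tfrac12\psi_\nu(x)\le x\,\Pi_\nu(\psi_\nu(x))\le\psi_\nu(x)\le1.\tag{2}$$
The method has parameters $\nu>0$, $A>0$ and $\rho\in(0,1]$, and it consists of two steps.

**Step 1: choose a score $g$.** For $\nu>2$, take the identity. For $\nu=2$, clip the identity at a level of order $\rho^{-1/4}$.

For $\nu<2$, take $\lambda\ge2$ of order $\log(e/\rho)$. For $|\operatorname{Re}\theta|<\pi/2$, set
$$\Theta(\theta)=e^{\lambda\theta}\Big(\frac{\lambda/a+\sin\theta}{1+\sin\theta}\Big)^{a\cos\theta},\qquad F(a\cos\theta-b)=\frac{\Theta(\theta)+\Theta(-\theta)}{\Theta(\phi)+\Theta(-\phi)}.\tag{3}$$
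Let $G$ be the inverse Laplace transform of $(1-F(z))/z$. With $R=40\lambda$, take
$$g(x)=x\quad(|x|\le R),\qquad g(x)=x\,G(\log(|x|/R))\quad(|x|>R).$$
The value $F(\beta)$ controls the bias caused by a tail of index $\beta$. The size of $F$ on $\operatorname{Re}z>-b$ controls the variance. Lemma 1 fixes the tuning constants and provides a second-moment bound $V=K_\nu\Pi_\nu(\rho)$.

**Step 2: update the weights.** Let $\Psi(v)=v+\sqrt{1+v^2}$ and $W_{1,j}=w_j$. Forecast $\hat y_i=\sum_jW_{i,j}\hat y_{i,j}$, and then compute
$$Z_i=g\Big(\frac{y_i-\hat y_i}{AS_i}\Big),\qquad d_{i,j}=\frac{\hat y_{i,j}-\hat y_i}{AS_i},\qquad W_{i+1,j}\propto W_{i,j}\,\Psi\Big(\frac{d_{i,j}(Z_i-d_{i,j}/4)}{9V}\Big).$$

### 2.4 Risk Bounds of the D-AFTER

#### 2.4.1 Conditions

**Condition 1.** Given $\mathcal F_{i-1}$, the variable $\epsilon_i/s_i$ is standard normal, standard double-exponential, or $t_{\nu_i}$ with $\nu_i\ge\nu$. The family, $\nu_i$ and $s_i>0$ are predictable and otherwise arbitrary.

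**Condition 2.** Almost surely, $s_i\le AS_i$ and $|\hat y_{i,j}-m_i|\le AS_i$ for all $i$ and $j$.

The method does not observe the family, $\nu_i$ or $s_i$. The assumptions of (1) imply both conditions: let $S_i$ be any one of the scale estimates and take $A=\max(1,\sqrt\tau)/\xi_2$.

#### 2.4.2 Risk Bounds with a Known $\nu$

Let $x=\min\{1,(\log J)/n\}$.

**Theorem 1.** *Under Conditions 1 and 2, the D-AFTER satisfies, for all $n\ge1$,*
$$\mathcal R_n\le\inf_{1\le j\le J}\Big\{(1+\rho)\mathcal R_{n,j}+36A^2K_\nu\,\Pi_\nu(\rho)\frac{\log(1/w_j)}n\Big\}.$$
*With equal initial weights and $\rho=\psi_\nu(x)$, it satisfies*
$$\mathcal R_n\le\min_j\mathcal R_{n,j}+(1+36K_\nu)A^2\psi_\nu(x).$$

The next theorem shows that the whole trade-off is optimal.

**Theorem 2.** *For all $\nu>0$, $n\ge1$, $J\ge2$ and $\rho\in[0,1]$,*
$$\inf\,\sup\Big\{\mathcal R_n-(1+\rho)\min_j\mathcal R_{n,j}\Big\}\asymp A^2\,x\,\Pi_\nu\big(\max\{\rho,\psi_\nu(x)\}\big).$$
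*The infimum is over all methods, including randomized ones and those without convex weights. The supremum is over all processes satisfying Conditions 1 and 2. The implied constants depend only on $\nu$. In particular, for $\rho=0$ the order is $A^2\psi_\nu(x)$.*

**Remarks.**

1. For every $\nu>0$, any fixed leading constant above one is compatible with a penalty of order $(\log J)/n$. Leading constant one is compatible with that penalty exactly when $\nu>2$.

2. Clipping at $R$ gives bias $O(R^{-\nu})$ and second moment $O(R^{2-\nu})$ when $\nu<2$. Using it in Step 2 gives the exponent $2\nu/(2+\nu)$. The guaranteed exponents of $x$ compare as follows.

   | | $\nu=1/2$ | $\nu=1$ | $\nu=3/2$ |
   |---|---|---|---|
   | Moment bound for linear losses | none | none | $<0.334$ |
   | Clipped score | 0.400 | 0.667 | 0.857 |
   | D-AFTER (optimal) | 0.590 | 0.784 | 0.909 |

3. The lower bound uses only nonrandom centers and forecasts with $|\hat y_{i,j}-m_i|\le1$, and independent Student errors with $1\le s_i^2\le1+1/\nu$. It does use changing degrees of freedom. We do not claim it for a fixed error distribution.

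## 3 Adaptive D-AFTER

In practice, $\nu$ is seldom known. We give two ways to dispense with it.

### 3.1 The Adaptive Methods

**Nested D-AFTER.** This version takes $\rho\in(0,1]$ as input and needs none of $\nu$, $A$ and $n$. Stage 0 forecasts $\sum_jw_j\hat y_{i,j}$. For $l\ge1$, let $\rho_l=\rho/(4l^2)$. Let $\nu^{(l)}$ be the least $\nu'\in\{1/l,2/l,\dots,3\}$ with
$$36\,l^2K_{\nu'}\Pi_{\nu'}(\rho_l)\le2^l.$$
Stage $l$ copies stage $l-1$ before time $l$, and does so forever if no such $\nu'$ exists. Otherwise, from time $l$ on, it runs the D-AFTER with parameters $(\nu^{(l)},l,\rho_l)$ on $J+1$ candidates. These are stage $l-1$, with initial weight $1-4^{-l}$, and the original forecasters, with weights $4^{-l}w_j$. The forecast issued at time $i$ is that of stage $i$.

**Switching D-AFTER.** This version knows $A$ and $n$. Put
$$\ell=\log(Jn),\qquad x'=\min(1,\ell/n),\qquad B_k=144^k.$$
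Level 0 is the simple average. Level $k\ge1$ is available if $B_k\le n$ and some $\nu'\in\{1/n,2/n,\dots,3\}$ satisfies $nK_{\nu'}\psi_{\nu'}(x')\le B_k$. Take the least such $\nu'$, and let $g_k$ be its score with $\rho=\psi_{\nu'}(x')$. Level $k$ runs Step 2 with $g_k$ and $V=B_k/\ell$.

Compute $d_{i,j}$ and $Z_{i,k}=g_k((y_i-\hat y_i)/(AS_i))$ from the forecasts actually issued. Define
$$Q_{t,j}=\sum_{i\le t}d_{i,j}^2,\qquad e_{t,j,k}=\sqrt{B_k(Q_{t,j}+B_k)},\qquad T_{t,j,k}=\frac q\ell\sum_{i\le t}\log\Psi\Big(\frac{\ell Z_{i,k}d_{i,j}}q\Big),$$
where $q=\lceil e_{t,j,k}\rceil$. Level $k$ *signals* at time $t$ if, for some $j$,
$$T_{t,j,k}-\tfrac7{16}Q_{t,j}>20e_{t,j,k}.$$
Start at level 0. Whenever a level above the current one signals, move to the highest such level and start it with equal weights. The statistics $Q$ and $T$ are never reset.

### 3.2 Risk Bounds for the Adaptive Methods

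**Theorem 3.** *Suppose Conditions 1 and 2 hold.*

*(a) With $\Pi=\Pi_\nu(\rho)$, the nested D-AFTER satisfies, for all $n\ge1$,*
$$\mathcal R_n\le\inf_j\Big\{(1+\rho)\mathcal R_{n,j}+C\,\Pi\log^c(e\Pi)\,\frac{\log(e/w_j)}n\Big\},$$
*where $c$ depends only on $\nu$, and $C$ only on $\nu$ and $A$.*

*(b) With $C$ depending only on $\nu$, the switching D-AFTER satisfies*
$$\mathcal R_n\le\min_j\mathcal R_{n,j}+CA^2\psi_\nu(x').$$

**Remarks.**

1. Under the assumptions of CWY, let $S_i$ be any one of their scale estimates. Then $S_i/\sigma_i$ is bounded above and below, so part (a) gives
$$\frac1n\sum_iE\frac{(m_i-\hat y_i)^2}{\sigma_i^2}\le C\inf_j\Big\{\frac1n\sum_iE\frac{(m_i-\hat y_{i,j})^2}{\sigma_i^2}+\frac{\log(e/w_j)}n\Big\}.$$
Thus the last two terms of (1) disappear, without knowledge of $\tau$, $\xi_2$ or $\nu$.

2. The leading constants $1$ and $1+\rho$ refer to standardization by $S_i$. When $\sigma_i$ is constant, taking $S_i$ constant gives the same leading constants for the loss in (1).

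3. By Theorem 2, part (b) is optimal up to a logarithmic factor for all $\nu$ simultaneously. It is optimal up to a constant when $J$ is at least a fixed positive power of $n$.

## 4 Conclusions

Forecasts can be combined at the optimal rate even when the error family and the degrees of freedom change at every period. Without a variance, matching the best forecaster exactly has a higher price, and Theorem 2 determines its order. We have treated point forecasts only, and have not addressed the density bound of CWY. Whether the logarithmic losses in Theorem 3 are necessary remains open.

## Appendix

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu$ and may change from line to line. We write $\mathrm i=\sqrt{-1}$ and let $f_N$ be the standard normal density. Let $\mathcal E_\nu$ be the set of error distributions in Condition 1 with scale at most one.

### A.1

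We collect some standard facts.

* **Fact 1.** $0<\Psi(v)\le1+v+v^2/2$ and $\Psi(v)\Psi(-v)=1$.

* **Fact 2** (Ville). A nonnegative supermartingale with $X_0=1$ satisfies $\Pr(\sup_tX_t\ge e^z)\le e^{-z}$.

* **Fact 3** (Paley–Wiener). Suppose $\hat G$ is analytic on $\operatorname{Re}z>-b$, real on the real axis, and $\frac1{2\pi}\int|\hat G(x+\mathrm iy)|^2dy\le M$ for all $x>-b$. Then $\hat G(z)=\int_0^\infty G(u)e^{-zu}du$ for a real $G$ with $\int_0^\infty G^2e^{2bu}du\le M$.

* **Fact 4.** The density of $s\,t_\alpha$ is $c_\alpha\omega^\alpha(\omega^2+y^2)^{-(\alpha+1)/2}$, where $\omega=s\sqrt\alpha$ and $c_\alpha=1/B(\alpha/2,1/2)\le\alpha/2$.

* **Fact 5.** Let $q\ge1$ be an integer. Let $f$ be normal, double-exponential, or $t_\alpha$ with $\alpha\ge4q$, with scale at most one. Then $f(y)=E[\sigma^{-1}f_N(y/\sigma)]$ for a random $\sigma$ with $E\sigma^{2q}\le(2q)^q$. Indeed, at unit scale these moments are $1$, $2^qq!$ and $\prod_{l=1}^q\alpha/(\alpha-2l)$. Since $\sup_{v>0}v^pf_N(v)\le p^{p/2}$,
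$$|f'(y)|\le\big((2q+3)/|y|\big)^{2q+2}.$$

* **Fact 6.** For $\nu\le2$, every density in $\mathcal E_\nu$ satisfies $f(y)\le C|y|^{-1-\nu}$ for $|y|\ge1$, with an absolute constant. Use Fact 4 for $\alpha<4$, and the mixture in Fact 5 with $q=1$ otherwise.

* **Fact 7** (Tsybakov, 2009, section 2.4). The total variation distance between the $L$-fold products of densities $p_+$ and $p_-$ is at most $\{L\int(\sqrt{p_+}-\sqrt{p_-})^2\}^{1/2}$.

### A.2

***Lemma 1.*** *Let $\delta=\sqrt\rho/4$. The score in Step 1 can be tuned so that, for all $|\mu|\le1$ and all $\epsilon$ with law in $\mathcal E_\nu$,*
$$|Eg(\mu+\epsilon)-\mu|\le\delta|\mu|,\qquad Eg(\mu+\epsilon)^2\le V,\tag{4}$$
*with $V=K_\nu\Pi_\nu(\rho)$. The constant $K_\nu\ge1$ is bounded on compact subsets of $(0,2)$ and of $(2,\infty)$.*

*Proof.* For $\nu>2$, take $K_\nu=1+\max\{2,\nu/(\nu-2)\}$.

For $\nu=2$, clip at $R\ge2$. The function $\mu\mapsto Eg(\mu+\epsilon)$ vanishes at zero and has derivative $\Pr(|\mu+\epsilon|<R)$. By Fact 6, the bias is at most $C|\mu|R^{-2}$ and the second moment is at most $C\log R$. Take $R$ to be a large multiple of $\delta^{-1/2}$.

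Now let $\nu<2$. All constants below are locally bounded in $\nu$.

*Bounds on $F$.* The branch in (3) is given by
$$\log\Theta(\theta)=\lambda\theta+a\int_1^{\lambda/a}\frac{\cos\theta}{r+\sin\theta}\,dr.$$
The cosine maps the strip $|\operatorname{Re}\theta|<\pi/2$ onto the right half-plane and identifies only $\theta$ with $-\theta$. The numerator of $F$ is even in $\theta$. Hence $F$ is analytic on $\operatorname{Re}z>-b$. It is real on the real axis, and $F(0)=1$.

For $\theta=x+\mathrm iy$ in the strip and $r\ge1$,
$$\operatorname{Re}\frac{\cos\theta}{r+\sin\theta}=\frac{\cos x\,(r\cosh y+\sin x)}{|r+\sin\theta|^2}\ge0,\qquad \int_1^\infty\frac{\cos\theta}{r+\sin\theta}\frac{dr}{\sqrt{r^2-1}}=\frac\pi2-\theta.$$
The second identity is the standard integral $\int_0^\infty(\cosh v+\cos t)^{-1}dv=t/\sin t$ at $t=\pi/2-\theta$. Since $a\le\lambda/\sqrt{r^2-1}$ for $1<r\le\lambda/a$, it follows that $\log|\Theta|\le\lambda\pi/2$.

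The denominator of $F$ is at least $\Theta(\phi)\ge e^{\lambda\phi}\lambda^b/4$. A real $\beta\ge\nu$ corresponds to $\theta=\mathrm iy$ with $a\cosh y=\beta+b$. There, $|\Theta(\pm\mathrm iy)|\le\{1+\lambda/(\beta+b)\}^{\beta+b}$. Therefore
$$1\le\|F\|_\infty\le8\lambda^{-b}e^{\lambda(\pi/2-\phi)},\qquad |F(\beta)|\le8e^{-\lambda\phi}\lambda^\beta\Big(\frac1\lambda+\frac1{\beta+b}\Big)^{\beta+b}\quad(\beta\ge\nu).\tag{5}$$

*Second moment.* The Schwarz lemma gives $|1-F(z)|\le2\|F\|_\infty|z/(z+2b)|$. By Fact 3, $G$ exists and $\int_0^\infty G^2e^{2bu}du\le2\|F\|_\infty^2/b$. Fact 6 and (5) now yield
$$Eg(\mu+\epsilon)^2\le CR^{2b}\Big(1+\int_0^\infty G^2e^{2bu}du\Big)\le Ce^{\lambda(\pi-2\phi)}.\tag{6}$$

*A formula for the bias.* Let $f$ be the density of $\epsilon$. Put $\Delta(x)=f(x-\mu)-f(x+\mu)$ and $H=1-G$. By symmetry and Fact 6, as $L\to\infty$,
$$\int_0^Lx\Delta(x)dx=\mu\Pr(|\mu+\epsilon|\le L)+\int_{-L-\mu}^{L-\mu}yf(y)dy\longrightarrow\mu.$$
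Since $g$ is odd,
$$\mu-Eg(\mu+\epsilon)=\int_R^\infty xH(\log(x/R))\Delta(x)dx.\tag{7}$$
The definition of $G$ also gives, for $\beta>0$,
$$\int_R^\infty xH(\log(x/R))\,x^{-\beta-2}dx=R^{-\beta}F(\beta)/\beta.\tag{8}$$
Put $q=\lceil\lambda\rceil$. We bound (7) in two cases.

*Case 1: Student errors with $\alpha<4q$ degrees of freedom.* Here $\alpha+1\le7\lambda$, so $r:=2\sqrt{\alpha+1}\le R/2$. By Fact 4, $f(x-\mu)=c_\alpha\omega^\alpha x^{-\alpha-1}\Phi_\mu(1/x)$ for $x\ge R$, where
$$\Phi_\mu(\zeta)=\prod_\pm\{1-(\mu\pm\mathrm i\omega)\zeta\}^{-(\alpha+1)/2}.$$
On $|\zeta|\le1/r$, each expression in braces is within $1/2$ of one. Hence $|\partial_\mu\Phi_\mu|\le(\alpha+1)2^{\alpha+2}/r$ there.

Apply Cauchy's estimates to $\Phi_\mu-\Phi_{-\mu}$, which vanishes at zero. Using $\omega\le r/2$, we obtain
$$\Delta(x)=\sum_{k\ge0}\Delta_kx^{-\alpha-k-2},\qquad |\Delta_k|\le4|\mu|\alpha(\alpha+1)r^{\alpha+k}.$$
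We may integrate termwise in (7), because $r\le R/2$ and $\int_0^\infty|H|e^{-\alpha u}du<\infty$.

For $\beta=\alpha+k$, we have $\beta+b\ge1+\alpha/2$. Thus $1/\lambda+1/(\beta+b)\le9/(\alpha+1)$. By (5) and (8), the absolute bias is at most
$$32|\mu|e^{-\lambda\phi}(\alpha+1)\sum_{k\ge0}\Big(\frac r{40}\Big)^{\alpha+k}\Big(\frac9{\alpha+1}\Big)^{\alpha+k+b}\le288|\mu|e^{-\lambda\phi}(\alpha+1)\sum_{k\ge0}2^{-\alpha-k}\le C|\mu|e^{-\lambda\phi}.$$

*Case 2: all other members of $\mathcal E_\nu$.* Since $2q+3\le5\lambda$, Fact 5 gives $|\Delta(x)|\le2|\mu|(10\lambda/x)^{2q+2}$ for $x\ge R$. By Cauchy–Schwarz, (5) and $e^{\pi/2}<16$, the absolute bias is at most
$$2|\mu|R^24^{-2q-2}\int_0^\infty|H|e^{-2qu}du\le C|\mu|\lambda^216^{-\lambda}\|F\|_\infty\le C|\mu|e^{-\lambda\phi}.$$

Finally, choose the least $\lambda\ge2$ with $Ce^{-\lambda\phi}\le\delta$. Then (6) is at most $C\delta^{-(\pi-2\phi)/\phi}\le C\rho^{1-1/\gamma}$. ∎

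***Lemma 2.*** *Assume Conditions 1 and 2. Run Step 2 with a score satisfying (4) for some $\delta\ge0$ and $V\ge1$. Put*
$$\mu_i=\frac{m_i-\hat y_i}{AS_i},\qquad D_{t,j}=\sum_{i\le t}\Big(\mu_id_{i,j}-\frac7{16}d_{i,j}^2\Big).$$
*For each $j$, there is a positive supermartingale $X_t$ with $X_0=1$ such that*
$$D_{t,j}\le4\delta^2\sum_{i\le t}\mu_i^2+9V\{\log(1/w_j)+2\log X_t\}\quad\text{for all }t.$$

*Proof.* We have $|\mu_i|\le1$, $|d_{i,j}|\le2$ and $\sum_jW_{i,j}d_{i,j}=0$. In particular, (4) applies conditionally to $Z_i$. Let $\eta=1/(9V)$ and $v_{i,j}=\eta d_{i,j}(Z_i-d_{i,j}/4)$. Then
$$E_iv_{i,j}^2\le\eta^2d_{i,j}^2(\sqrt V+1/2)^2\le\eta d_{i,j}^2/4.$$
Put $r_{i,j}=d_{i,j}E_iZ_i-\frac38d_{i,j}^2$. By Fact 1,
$$E_i\sum_jW_{i,j}\Psi(v_{i,j})\le1,\qquad E_i\Psi(-v_{i,j})\le1-\eta r_{i,j}\le e^{-\eta r_{i,j}}.$$
So the processes
$$X_t'=\sum_{j'}w_{j'}\prod_{i\le t}\Psi(v_{i,j'}),\qquad X_t''=\prod_{i\le t}\Psi(-v_{i,j})e^{\eta r_{i,j}}$$
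are supermartingales starting at one. With $X_t=(X_t'+X_t'')/2$, Fact 1 gives
$$w_j\exp\Big(\eta\sum_{i\le t}r_{i,j}\Big)\le X_t'X_t''\le X_t^2.$$
Take logarithms and use $|d_{i,j}(E_iZ_i-\mu_i)|\le\delta|\mu_id_{i,j}|\le d_{i,j}^2/16+4\delta^2\mu_i^2$. ∎

***Lemma 3.*** *Let $0<\nu\le2$, and let $f_\alpha$ be the density of $\sqrt{1+1/\alpha}\;t_\alpha$. There is $\delta_0\in(0,1)$ with the following property. For each $0<\delta\le\delta_0$, some real signed measure $\chi$ on $[\nu,\infty)$ has total mass $\delta$ and total variation $\|\chi\|\le1$, and $p_\chi=\int f_\alpha\,\chi(d\alpha)$ satisfies*
$$\int p_\chi'(y)^2(1+|y|)^{1+\nu}dy\le C\delta^2/\Pi_\nu(\delta^2).$$

*Proof.* The gamma mixture representation of Student's distribution gives
$$N(\alpha)f_\alpha(y)=\int_0^\infty\sqrt t\,f_N(\sqrt t\,y)(te^{-t})^{\alpha/2}e^{-t/2}\frac{dt}t,\tag{9}$$
where, after integration by parts,
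$$N(\alpha)=\frac{\alpha+1}\alpha\int_0^\infty(te^{-t})^{\alpha/2}e^{-t/2}dt.$$
Thus $N$ is meromorphic on $\operatorname{Re}\alpha>-1$. Its only pole is at zero and is simple, with residue 2. Since $te^{-t}<1$, it is bounded on $\operatorname{Re}\alpha\ge-b$ outside any neighborhood of zero.

For large $\Lambda$, put
$$\alpha(\xi)=a\cosh\xi-b,\qquad \Omega(\xi)=\int_0^\Lambda e^{(\pi-\phi)\lambda+\mathrm i\lambda\xi}d\lambda,\qquad U=\int_0^\Lambda e^{(\pi-2\phi)\lambda}d\lambda.$$
Let $\chi_0$ be the image under $\xi\mapsto\alpha(\xi)$ of the measure
$$\frac{\Omega(\xi)N(\alpha(\xi))}{1+\cosh\xi}\,d\xi\quad\text{on }\mathbb R.$$
It is real, because $\alpha$ is even and $\Omega(-\xi)=\overline{\Omega(\xi)}$. Moreover,
$$\|\chi_0\|\le Ce^{(\pi-\phi)\Lambda}\le CUe^{\phi\Lambda}.\tag{10}$$

*Total mass.* Consider
$$I(\lambda)=\int_{\mathbb R}\frac{e^{\mathrm i\lambda\xi}N(\alpha(\xi))}{1+\cosh\xi}d\xi.$$
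On $0\le\operatorname{Im}\xi\le\pi/2$, we have $\operatorname{Re}\cosh\xi\ge0$. The integrand decays exponentially at both ends of this strip, and its only pole there is $\mathrm i\phi$. Shift the contour to $\operatorname{Im}\xi=\pi/2$. When $\nu=2$, pass above the pole along a small semicircle.

The new integral is $o(e^{-\lambda\pi/2})$ as $\lambda\to\infty$. This follows from the Riemann–Lebesgue lemma on the straight parts and from dominated convergence on the semicircle. The residue therefore gives
$$I(\lambda)=(c_0+o(1))e^{-\lambda\phi},\qquad c_0=\frac{4\pi}{a\sin\phi\,(1+\cos\phi)}.$$
Since $U\to\infty$ as $\Lambda\to\infty$,
$$\chi_0([\nu,\infty))=\int_0^\Lambda e^{(\pi-\phi)\lambda}I(\lambda)d\lambda=(c_0+o(1))U.\tag{11}$$

*Size of the mixture.* For $u>0$, a shift to the same line, now with no pole, gives
$$\kappa(u):=\int_{\mathbb R}\frac{e^{-u\cosh\xi}\,\Omega(\xi)}{1+\cosh\xi}d\xi=\int_{\mathbb R}\frac{e^{-\mathrm iu\sinh\xi}\,\Omega(\xi+\mathrm i\pi/2)}{1+\mathrm i\sinh\xi}d\xi.$$
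Plancherel's identity gives $\int|\Omega(\xi+\mathrm i\pi/2)|^2d\xi=2\pi U$. Cauchy–Schwarz then yields $\sup\kappa^2\le CU$. A second use of Plancherel, in the variable $\sinh\xi$, yields $\int_0^\infty\kappa^2du\le CU$.

Let $u(t)=a(t-\log t)/2$ and $h(t)=e^{-\nu t/4}\kappa(u(t))$. On $(0,1/2]$, the function $u$ is monotone and $|u'(t)|\ge1/(4t)$. Use the integral bound on $\kappa$ there and the supremum bound elsewhere. This gives $\int_0^\infty h^2dt/t\le CU$.

By (9), Fubini's theorem and $1-b/2=a/2$,
$$p_{\chi_0}'(y)=\int_0^\infty t^{a/2}f_N'(\sqrt t\,y)h(t)\frac{dt}t.$$
This is bounded in absolute value by $C\sqrt U$. For $y>0$, it can also be written as
$$y^ap_{\chi_0}'(y)=2\int_0^\infty v^af_N'(v)\,h(v^2/y^2)\frac{dv}v.$$
By Minkowski's inequality, the last expression has $L^2(dy/y)$ norm at most $C\sqrt U$. Since $2a-1=1+\nu$ and $p_{\chi_0}$ is even,
$$\int p_{\chi_0}'(y)^2(1+|y|)^{1+\nu}dy\le CU.\tag{12}$$

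*Normalization.* Rescale $\chi_0$ to a measure $\chi$ of mass $\delta$. By (10) and (11), $\|\chi\|\le C_1\delta e^{\phi\Lambda}$ for large $\Lambda$. For small $\delta$, choose $\Lambda$ so that this bound equals one. Then $U\asymp\Pi_\nu(\delta^2)$, both for $\nu<2$ and for $\nu=2$. By (11) and (12), the required integral is at most $C\delta^2/U$. ∎

### A.3

We prove Theorem 1. Observe that
$$\sum_{i\le n}\{\mu_i^2-(\mu_i-d_{i,j})^2\}=2D_{n,j}-\frac18\sum_{i\le n}d_{i,j}^2.\tag{13}$$
Apply Lemmas 1 and 2, and take expectations. Jensen's inequality gives $E\log X_n\le0$, and $8\delta^2=\rho/2$. Hence
$$(1-\rho/2)\mathcal R_n\le\mathcal R_{n,j}+18A^2V\log(1/w_j)/n.$$
The first claim follows from $(1-\rho/2)^{-1}\le1+\rho\le2$. The second follows from (2) and $\mathcal R_{n,j}\le A^2$ when $\log J\le n$, and from $\mathcal R_n\le A^2$ otherwise. ∎

### A.4

We prove Theorem 2. Let $\rho'=\max\{\rho,\psi_\nu(x)\}$.

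*Upper bound.* The case $x=1$ is trivial. Otherwise, apply Theorem 1 with $\rho'$ and equal weights. If $\rho'>\rho$, the extra term $(\rho'-\rho)\mathcal R_{n,j}$ is at most $A^2\psi_\nu(x)$. By (2), this is at most $2A^2x\Pi_\nu(\rho')$.

*Lower bound.* Take $S_i=\sqrt{1+1/\nu}/A$. It suffices to prove the bound $cx\Pi_\nu(\rho')$ for the unstandardized risks. We use Assouad's hypercube argument with $M=\lfloor\log_2J\rfloor$ coordinates.

First suppose that $\nu\le2$ and $\delta:=4\sqrt{\rho'}\le\delta_0$. Take $\chi$ from Lemma 3. Complete $|\chi|/2$ to a probability measure $P_0$ by adding an atom at $\nu$. This atom has mass at least $1/2$. For $\sigma=\pm1$, define a probability law of $(\alpha,m)$ by
$$P_\sigma(d\alpha,\ m=\pm\tfrac12)=\tfrac12P_0(d\alpha)\pm\tfrac\sigma4\chi(d\alpha).$$
Under this law, $m$ has mean $\sigma\delta/4$ and variance at most $1/4$.

Given $(\alpha,m)$, let $y$ have density $f_\alpha(\cdot-m)$. Its marginal densities $p_\pm$ satisfy
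$$p_+(y)-p_-(y)=\tfrac12\{p_\chi(y-\tfrac12)-p_\chi(y+\tfrac12)\},\qquad p_+(y)+p_-(y)\ge c(1+|y|)^{-1-\nu}.$$
Write the difference as an integral of $p_\chi'$. Cauchy–Schwarz and Lemma 3 give
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le\frac{C\rho'}{\Pi_\nu(\rho')}.$$
Put $L=\lceil c\,\Pi_\nu(\rho')/\rho'\rceil$ with $c$ small. By Fact 7, the two laws of any sample of size less than $L$ are within total variation distance $1/2$.

Divide the first $\min(n,ML)$ periods into blocks of length $L$, the last possibly incomplete. Index $2^M$ forecasters by sign vectors, and add duplicates to reach $J$. In block $k$, each forecaster predicts $\delta/4$ times its $k$th sign.

Draw independent fair signs $\sigma_1,\dots,\sigma_M$. In block $k$, draw the pairs $(\nu_i,m_i)$ independently from $P_{\sigma_k}$, and let $\epsilon_i$ have density $f_{\nu_i}$. After the blocks, set all centers and forecasts to zero and use errors with density $f_\nu$. Every realization of these parameters defines a process satisfying Conditions 1 and 2.

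For a period $i$ in block $k$, the center $m_i$ is independent of the past given the signs. So
$$E(m_i-\hat y_i)^2=\operatorname{Var}(m_i\mid\sigma_k)+E(\hat y_i-\sigma_k\delta/4)^2.$$
The first term is the risk of the forecaster with the correct signs. Earlier blocks carry no information about $\sigma_k$. Since $(z-\delta/4)^2+(z+\delta/4)^2\ge\delta^2/8$ for all $z$, the total variation bound makes the second term at least $\delta^2/32=\rho'/2$.

Each such period thus contributes at least $\rho'/2-\rho/4\ge\rho'/4$ to the excess over $1+\rho$ times the risk of the correct forecaster. Later periods contribute nonnegative amounts. A supremum dominates a prior average, so the minimax value is at least
$$\frac{\rho'\min(n,ML)}{4n}\ge c\min\{\rho',x\Pi_\nu(\rho')\}=c\,x\Pi_\nu(\rho').$$
The last step uses (2) and the monotonicity of $\Pi_\nu$.

In the remaining cases, $\Pi_\nu(\rho')\le C$. Use blocks of length one, centers $m_i=\sigma_i/2$, forecasts $\pm1/2$ and errors with density $f_\nu$. One forecaster has zero risk. Every method has prior risk at least $1/4$ in each of the first $\min(n,M)$ periods, which gives the bound $cx$. ∎

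### A.5

We prove Theorem 3. We may assume $\nu\le3$.

*Part (a).* Constants $C$ may now depend on $A$. Let $\nu'=\lfloor l\nu\rfloor/l$. There is $l_0(\nu)$ such that, for $l\ge\max\{l_0,\log_2\Pi\}$,
$$K_{\nu'}\Pi_{\nu'}(\rho_l)\le Cl^c\,\Pi.$$
For $\nu>2$, this follows from the local boundedness of $K_\nu$. For $\nu=2$, we have $\nu'=2$ and the bound is immediate. For $\nu<2$, the smoothness of $\gamma$ gives the bound $Cl^c\Pi^{1+C/l}$, and $\Pi^{1/l}\le2$.

Consequently, there is an integer $k\ge A$ with $2^k\le C\Pi\log^c(e\Pi)$ such that $\nu^{(l)}$ exists and is at most $\nu$ for every $l\ge k$.

Each stage is a convex combination of the original forecasts, so Theorem 1 applies to all stages $l\ge k$. Let $\mathcal R_n^{(l)}$ be the risk of stage $l$. Then
$$n\mathcal R_n^{(k)}\le kA^2+(1+\rho_k)n\mathcal R_{n,j}+2^k\log(4^k/w_j),$$
$$n\mathcal R_n^{(l)}\le(1+\rho_l)n\mathcal R_n^{(l-1)}+2^{1-l}\qquad(l>k).$$
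Up to time $n$, the issued forecasts coincide with those of stage $\max(n,k)$. Iterating and using $\prod_l(1+\rho_l)\le e^{\rho/2}\le1+\rho$ proves (a).

*Part (b).* Since $\mathcal R_n\le A^2$, we may assume that $\ell\le n$ and that $n$ exceeds a constant depending on $\nu$. Let $\nu'=\lfloor n\nu\rfloor/n$. Let $k^*$ be the least $k\ge1$ with $B_k\ge nK_{\nu'}\psi_{\nu'}(x')$. Since $x'\ge1/n$, the smoothness of $\gamma$ and the local boundedness of $K_\nu$ give
$$B:=B_{k^*}\le Cn\psi_\nu(x').$$
If $B>n$, there is nothing to prove. Otherwise, level $k^*$ is available. By (2), every available level $k\ge k^*$ has a score satisfying (4) on $\mathcal E_\nu$, with $n\delta^2\le B_k$ and $V=B_k/\ell\ge1$.

*Accuracy of the statistics.* Fix such a $k$, a forecaster $j$ and an integer $1\le q\le3n$. Put $\eta=\ell/q$. Fact 1 gives
$$E_i\Psi(\pm\eta Z_{i,k}d_{i,j})\le\exp\big(\pm\eta d_{i,j}E_iZ_{i,k}+\eta^2Vd_{i,j}^2/2\big).$$
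The function $\log\Psi$ is odd. By Fact 2, outside an event of probability $2e^{-4\ell}$, for all $t\le n$,
$$\Big|\frac1\eta\sum_{i\le t}\log\Psi(\eta Z_{i,k}d_{i,j})-\sum_{i\le t}\mu_id_{i,j}\Big|\le\frac{B_kQ_{t,j}}{2q}+4q+\sqrt{B_kQ_{t,j}}.$$
The last term bounds the accumulated bias. A union bound over $j$, $k$ and $q$ costs at most $6Jn^2e^{-4\ell}\le1/n$.

We may now substitute $q=\lceil e_{t,j,k}\rceil\le\min(3n,2e_{t,j,k})$. Define $D_{t,j}$ from the issued forecasts. Then, for all $t$, $j$ and available $k\ge k^*$,
$$\big|T_{t,j,k}-\tfrac7{16}Q_{t,j}-D_{t,j}\big|\le10e_{t,j,k}.\tag{14}$$

*The level never exceeds $k^*$.* Let $t_0$ be the first time at which a level $k\ge k^*$ signals, with $t_0=\infty$ if there is none. For $t<t_0$, (14) gives $D_{t,j}\le30e_{t,j,k^*}$. The increments of $D_{t,j}$ are at most one, and $e_{t,j,k^*}\ge B$ is nondecreasing in $t$. So $D_{t_0,j}\le31e_{t_0,j,k^*}$ when $t_0$ is finite.

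If level $k^*$ is entered at $t_0$, apply Lemma 2 and Fact 2 from this stopping time. Outside a further event of probability $Je^{-4\ell}\le1/n$, for as long as that level is used,
$$D_{t,j}-D_{t_0,j}\le4B+9(B/\ell)(\log J+8\ell)\le85B.$$
Thus, whenever all forecasts through time $t$ were made at levels at most $k^*$,
$$D_{t,j}\le116\,e_{t,j,k^*}.\tag{15}$$
For $k>k^*$, we have $e_{t,j,k}\ge12e_{t,j,k^*}$. Hence (14) and (15) prevent level $k$ from signaling at time $t$. By induction, (15) holds through time $n$.

*Conclusion.* Outside the two exceptional events, (13) and (15) give
$$\sum_{i\le n}\{\mu_i^2-(\mu_i-d_{i,j})^2\}\le232\sqrt{B(Q_{n,j}+B)}-Q_{n,j}/8\le CB.$$
The exceptional events have total probability at most $2/n$, and on them the left side is at most $n$. Taking expectations proves (b). ∎

## References

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37.

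Bates, J. M. and Granger, C. W. J. (1969). The combination of forecasts. *Oper. Res. Q.* 20.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Cheng, G., Wang, S. and Yang, Y. (2015). Forecast combination under heavy-tailed errors. arXiv:1508.06359.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Moulin, A., Esposito, E. and van der Hoeven, D. (2025). When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.

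Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

Palumbo, D. (2021). Testing and modelling time series with time varying tails. Cambridge Working Papers in Economics 2111.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sani, A., Neu, G. and Lazaric, A. (2014). Exploiting easy data in online optimization. *Adv. Neural Inf. Process. Syst.* 27.

Shibukawa, Y. and Ito, S. (2026). Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wei, X. and Yang, Y. (2012). Robust forecast combinations. *J. Econometrics* 166.

Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Mach. Learn.* 106.

Yang, Y. (2004). Combining forecasting procedures: some theoretical results. *Econometric Theory* 20.
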